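# A grid-based method for optimizing infinite time averages of smooth hyperbolic systems at subpolynomial cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods for chaotic simulations model a finite time average as the true objective plus a discretization error of order $h^p$ and a sampling noise of order $T^{-1/2}$. In this model, accuracy $\varepsilon$ costs about $\varepsilon^{-2-1/p}$ time steps, and no algorithm finds the optimal value at a cost below order $\varepsilon^{-2}$. We prove that the simulations themselves do not obey this limit when the system is $C^\infty$ and its attractor is uniformly hyperbolic and ergodic. For every $\beta>0$, a deterministic algorithm that sees only running averages of one scalar output finds a globally $\varepsilon$-optimal design, and the whole objective to accuracy $\varepsilon$, at total cost $O(\varepsilon^{-\beta})$. No simulation lasts longer than $\beta\log(1/\varepsilon)+O(1)$. For ODEs, any consistent Runge–Kutta scheme may be used, provided that the design parameters excite every unstable direction or that the initial condition may be slightly perturbed. Under corresponding hypotheses the theorem holds for parabolic PDEs, with the cost of spatial discretization included. The results are asymptotic, for a fixed number of parameters, and do not cover the Lorenz attractor.

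## I. Introduction

This work concerns the cost of tuning a chaotic system so that a long-time statistic is as small as possible. For a design $x\in B=[0,1]^n$, let $u(x,t)=S_x^tu_0(x)$ solve an ODE or PDE, and let $y(x,t)=g(x,u(x,t))$ be a scalar output. The objective is

$$f(x)=\lim_{T\to\infty}\frac1T\int_0^T g(x,S_x^tu)\,dt=\int g(x,\cdot)\,d\mu_x,\tag{1}$$

where $u$ is a typical state and $\mu_x$ is the physical measure. A solver with step $h$ produces approximate outputs $y_h$, and the optimizer sees only

$$f(x,h,T)=\frac1N\sum_{i=1}^N y_h(x,ih),\qquad N=T/h.\tag{2}$$

Beyhaghi, Alimo, Zhao and Bewley [1], extending [2], proposed the algorithm α-DOGSX for this problem. It chooses $h$ and $T$ at each design from the error model

$$\text{error}^2=(C_0h^p)^2+\sigma_0^2/T,\tag{3}$$

which is studied in [3, 4]. Under (3), one evaluation of accuracy $\varepsilon$ takes about $\varepsilon^{-2-1/p}$ steps, and [1] observes that the cost of the optimization approaches that of its most expensive evaluation. Recent analyses of optimization with tunable accuracy [5, 6] also take a polynomial price of accuracy as given.

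The second term of (3) has a sound basis, since hyperbolic flows satisfy the central limit theorem [7]. If it represented independent Gaussian noise, the data for $f$ and for $f+3\varepsilon$ would have relative entropy $9\varepsilon^2T_{\rm tot}/(2\sigma_0^2)$ after a total averaging time $T_{\rm tot}$. Every algorithm would then need $T_{\rm tot}\gtrsim\varepsilon^{-2}$ to find the optimal value.

We show that, for smooth systems with a uniformly hyperbolic ergodic attractor, **the cost exponent is zero**. Theorem III.2 gives global optimization from the measurements (2) at cost $O(\varepsilon^{-\beta})$ for every $\beta>0$, counting all simulation and postprocessing. It assumes that the solver has an error expansion and that the sensitivity $\partial_xu$ grows exponentially in as many directions as the attractor has unstable ones. Section IV verifies the first condition for standard schemes and removes the second by perturbing the initial condition. No mixing is assumed. The order of the scheme, the Lyapunov exponents and the dimension of the state affect only the constants and the tuning.

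The idea is to average over designs instead of over time. The flow stretches a tiny cube of designs into large smooth pieces of unstable manifold. A weighted average of the output over that cube equals $f$ plus a transient. Up to an error that decays at any prescribed exponential rate, the smoothed transient is removed by a linear filter. The filter depends on the unknown system, but a small linear program finds an adequate substitute from the data. Very short runs therefore suffice, and on such runs quadrature and Richardson extrapolation are accurate to every order.

Superpolynomial convergence of ergodic averages is known in other settings. Periodic orbit expansions [8] and spectral methods [9] achieve it for analytic expanding maps, using all short periodic orbits or the transfer operator; see [10] for the difficulties of the former approach in large systems. Weighted and adaptively filtered averages [11, 12] achieve it on quasiperiodic orbits. We know of no earlier method that uses only (2) and is proved to beat $\varepsilon^{-2}$ on the class considered here.

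Several ingredients are borrowed. Ensembles of short runs appear in [13], the passage from parameter space to phase space in [14], rational fits of correlation functions in [15], and extrapolation with an $\ell^1$ constraint in [16]. Our norms and their estimates adapt those of Gouëzel and Liverani [17]; for finite-dimensional flows, see [18, 19]. We prove the version needed here, which is for semiflows on a Hilbert space and is uniform in the design.

Section II presents the algorithm and analyzes it with exact data. Section III accounts for discretization and proves the main theorem. Section IV treats ODEs and PDEs, and Section V discusses limitations.

## II. Optimization by Filtered Grid Averages

### A. Algorithm

The algorithm has three integer parameters: a scale ratio $K$, an order $k$ and a level $J$. Set

$$\delta=2^{-KJ},\qquad t_0=K^2J,\qquad T=t_0+4J,\qquad h=2^{-K^3J}.\tag{4}$$

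Fix a smooth probability density $\chi$ with compact support in $(1,2)$.

**Definition II.1.** *Divide $B$ into **cells** $x_c+\delta[0,1]^n$, with local coordinate $\bar x=(x-x_c)/\delta$. For $\xi\in\{0,1/k,\dots,(k-1)/k\}^n$, the point $x_\xi=x_c+\delta\xi$ is a **node**. Let $\ell_\xi$ be the Lagrange polynomials for the points $\xi$, of degree less than $k$ in each variable. Fix **weights** $w_\xi\in C_c^\infty((0,1)^n)$ such that $\int w_\xi\ell_{\xi'}$ equals $1$ if $\xi=\xi'$ and $0$ otherwise.*

One may take a nonnegative bump function times suitable polynomials, because the corresponding Gram matrix is positive definite.

**Definition II.2.** *A real polynomial $R(z)=\sum_{i=0}^JR_iz^i$ is **admissible** if $R(1)=1$ and $|R|_1:=\sum|R_i|\le2^J$. An **extrapolated value** of numbers $z_0,\dots,z_{2J}$ is the component $\hat z$ of a solution of the linear program*

$$\min_{\hat z\in\mathbb R,\ R\text{ admissible}}\ \max_{0\le j\le J}\Big|\sum_{i=0}^JR_iz_{i+j}-\hat z\Big|.\tag{5}$$

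> **Algorithm 1. Minimization of (1) from the measurements (2)**
>
> **Input:** $K,k,J$.
>
> 1. At each $x\in B\cap h\mathbb Z^n$, run the solver to time $T$ with steps $h,h/2,\dots,h/2^{k-1}$. For each $t\in h\mathbb N$, $t\le T$, interpolate the $k$ outputs by a polynomial in the step size. Let $\tilde y(x,t)$ be its value at step size zero.
> 2. For each cell and each node, compute
> $$b_0(t)=(h/\delta)^n\sum_{x\in h\mathbb Z^n}w_\xi(\bar x)\,\tilde y(x,t),\qquad b_{j+1}(t)=h\sum_{s\in h\mathbb Z}\chi(s)\,b_j(t+s).$$
> 3. Let $\hat f(x_\xi)$ be an extrapolated value of $b_0(t_0),\dots,b_{2J}(t_0)$.
> 4. On each cell, set $\hat f(x)=\sum_\xi\ell_\xi(\bar x)\hat f(x_\xi)$. Return a point $\hat x$ that minimizes $\hat f$ over $B$ to within $2^{-kJ}$.

**Remark 1.** *Only (2) is needed, since $y_h(x,ih)=if(x,h,ih)-(i-1)f(x,h,(i-1)h)$. The algorithm never reads the state and solves no tangent or adjoint equation.*

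### B. Convergence analysis with exact data

Let $S_x^t$ be a continuous semiflow on a separable real Hilbert space $H$, for $x$ in a bounded convex open set $\Omega\supset B$. Let $H_+$ be a Hilbert space compactly embedded in $H$. For an ODE, $H_+=H$. We make the following assumptions.

1. **Smoothness.** The maps $u_0$, $g$ and $(x,t,u)\mapsto S_x^tu\in H_+$, for $t>1/2$, are $C^\infty$. They and each of their derivatives are bounded on bounded sets. The states $u(x,t)$, $x\in\Omega$, $t\ge1$, form a bounded set.

2. **Hyperbolicity.** There are an integer $d\ge1$ and $\lambda>0$ such that the following holds for each $x\in B$. The orbit $u(x,t)$ converges to a compact set $\Lambda_x$ that contains no equilibrium and satisfies $S_x^t\Lambda_x=\Lambda_x$. There is a continuous invariant splitting $H=E_p^u\oplus E_p^c\oplus E_p^s$, $p\in\Lambda_x$, where $\dim E_p^u=d$ and $E_p^c$ is spanned by the velocity $G_p$. For some $C$ and all $t\ge1$,
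$$|DS_x^t\zeta|\ge C^{-1}e^{\lambda t}|\zeta|\ \text{ on }E^u,\qquad |DS_x^t\zeta|\le Ce^{-\lambda t}|\zeta|\ \text{ on }E^s,$$
and $\operatorname{dist}(S_x^tu,\Lambda_x)\le Ce^{-\lambda t}\operatorname{dist}(u,\Lambda_x)$ for $u$ near $\Lambda_x$.

3. **Ergodicity.** There are probability measures $\mu_x$, $x\in\Omega$, such that each $x_0\in B$ admits $\eta_0>0$ with the following property. Suppose that $|x-x_0|<\eta_0$ and that a smooth $d$-dimensional disc lies within $\eta_0$ of some $p\in\Lambda_{x_0}$, with tangent spaces within angle $\eta_0$ of $E_p^u$. Then the time averages along $S_x^tu$ converge weakly to $\mu_x$ for almost every $u$ in the disc. These measures define $f$ in (1).

4. **Sensitivity.** For each $x\in B$, the $d$-th largest singular value $s_d$ of $\partial_xu(x,t)$ satisfies $\limsup_{t\to\infty}t^{-1}\log s_d>0$.

Assumption 4 requires $n\ge d$. For $d=1$ it is the familiar exponential growth of tangent sensitivities [13]. This subsection uses no property of $B$ other than compactness.

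Let $W$ be a ball containing all $u_0(x)$ and the unit neighborhood of all $u(x,t)$, $t\ge1$. Choose $L\ge1$ so that $e^L$ bounds the derivative of $(x,u)\mapsto(x,S_x^su)$ on $\Omega\times W$ for $1\le s\le2$. If an orbit lies in $W$ at time $0$ and at all times $t\ge1$, then along it

$$|D^j_{x,t,u}S_x^tu|\le C_je^{jLt},\qquad j\ge1,\ t\ge1.\tag{6}$$

Indeed, let $A_j(N)$ bound the $j$-th derivative of a composition of $N$ such maps. Then $A_1(N)\le e^{LN}$. Induction on $j$ and the chain rule give $A_j(N+1)\le e^LA_j(N)+Ce^{jLN}$, which implies (6).

The first lemma shows that it suffices to prove that a good filter exists.

**Lemma II.1.** *Suppose that an admissible $Q$ satisfies $|\sum_iQ_iz_{i+j}-z_*|\le\epsilon$ for $0\le j\le J$. Then every extrapolated value satisfies $|\hat z-z_*|\le2^{J+1}\epsilon$.*

*Proof.* An optimal pair $(\hat z,R)$ in (5) has residual at most $\epsilon$. Summing first over $i$ shows that $\sum_{i,j}R_iQ_jz_{i+j}$ is within $2^J\epsilon$ of $\hat z$. Summing first over $j$ shows that it is within $2^J\epsilon$ of $z_*$. □

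For the next four lemmas, fix $x_0\in B$ and write $\Lambda=\Lambda_{x_0}$ and $S^t=S_{x_0}^t$. Denote the projections of the splitting by $\pi^u$, $\pi^s$ and $\pi^{cs}=1-\pi^u$. Since $DS^tG_p=G_{S^tp}$, we have $|DS^t\pi^{cs}|\le C$ on $\Lambda$.

Let $\mathbb D_a$ be the closed ball of radius $a$ in $\mathbb R^d$, and let $\|\cdot\|_j$ be the largest supremum norm of the derivatives of order at most $j$. A *density* is a smooth function on $\mathbb R^d$ supported in $\mathbb D_1$. It need not be positive.

Given an integer $r\ge2$, we choose, in this order, a large integer $m$, a small $\kappa>0$, a small $\eta>0$, and any $0<\rho\le\eta^2$. Constants $C$ may depend on the system and on $r$, but not on these four numbers. Constants $C_m$ may also depend on $m$. Constants $C'$ may depend on all fixed parameters, but never on $J$.

**Definition II.3.** *A **leaf** is a smooth map $\psi:\mathbb D_2\to H$ for which there are $p\in\Lambda$ and a linear isometry $I:\mathbb R^d\to E_p^u$ with*

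$$|\psi(0)-p|<\eta,\qquad\|\rho^{-1}D\psi-I\|_{r-1}<\kappa.\tag{7}$$

*It is **interior** if (7) holds with $\eta/2$ and $\kappa/2$. A **profile** is a smooth map $X:\mathbb D_2\to\mathbb R^n$ with $\|X-x_0\|_r\le\eta\rho$.*

A profile records the design carried by each point of a leaf. All leaves lie in the open $2\eta$-neighborhood $U$ of $\Lambda$. For $u\in U$, $|x-x_0|\le\eta\rho$ and $1\le t\le2m$, the distance from $S_x^tu$ to $\Lambda$ is at most $Ce^{-\lambda t}\eta+C_m\eta\rho$. By iteration,

$$S_x^tu\in W\quad(t\ge1),\qquad\operatorname{dist}(S_x^tu,\Lambda)<\eta/2\quad(t\ge m).\tag{8}$$

**Lemma II.2.** *Let $\psi$ be a leaf, $X$ a profile, $t\in[m,2m]$ and $\Psi(v)=S^t_{X(v)}\psi(v)$. There are at most $e^{3dLm}$ embeddings $\tau_i:\mathbb D_2\to\mathbb D_2$ and densities $\omega_i$ such that:*

*(a) Each $\psi_i=\Psi\circ\tau_i$ is an interior leaf.*

*(b) The sets $\tau_i(\mathbb D_1)$ cover $\mathbb D_1$, and $\int Y=\sum_i\int\omega_i\,Y\circ\tau_i$ for every continuous $Y$ supported in $\mathbb D_1$.*

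*(c) For every smooth Banach-valued $Y$ on $\mathbb D_2$ and $j<r$,*
$$\|D(Y\circ\tau_i)\|_j\le e^{-\lambda m/2}\|DY\|_j,\qquad\|\omega_i\,Y\circ\tau_i\|_j\le\|Y\|_j.$$
*In particular, each $X\circ\tau_i$ is a profile.*

*Proof.* Put $M=DS^t(p)$ and $\Gamma=\rho^{-1}D\psi-I$. Choose an isometry $I'$ onto $E^u_{S^tp}$, and take all projections at $S^tp$. Since $\|\psi-p\|_r\le2\eta$ and $\|\rho^{-1}DX\|_{r-1}\le\eta$,

$$\rho^{-1}D\Psi=M(I+\Gamma)+O(C_m\eta)\quad\text{in }C^{r-1}.\tag{9}$$

Define $F(v)=\rho^{-1}I'^{-1}\pi^u(\Psi(v)-\Psi(0))$ and $A=I'^{-1}MI$. Then $|A^{-1}|\le Ce^{-\lambda m}$, $|A|\le e^{2Lm}$, and $DF=A+O(C_m\kappa)$ in $C^{r-1}$. For small $\kappa$, the map $A^{-1}F$ is thus as close to the identity in $C^r$ as we wish. Hence $F$ is an embedding, $\|D(F^{-1})\|_{r-1}\le Ce^{-\lambda m}$, and $F(\mathbb D_2)$ contains the $3$-neighborhood of $F(\mathbb D_1)$.

Fix a density $\omega$ whose translates by the lattice $d^{-1/2}\mathbb Z^d$ sum to one. There are at most $Ce^{2dLm}$ lattice points $v_i$ within distance $1$ of $F(\mathbb D_1)$. Set

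$$\tau_i(v)=F^{-1}(v_i+v),\qquad\omega_i=\omega\,|\det D\tau_i|.$$

A change of variables gives (b). Both $\|D\tau_i\|_{r-1}$ and $\|\omega_i\|_{r-1}$ are at most $Ce^{-\lambda m}$, which gives (c) for large $m$.

By construction, $\pi^u\rho^{-1}D\psi_i=I'$. Since $\pi^{cs}MI=0$ and $|\pi^{cs}M|\le C$, equation (9) gives

$$\|\pi^{cs}\rho^{-1}D\psi_i\|_{r-1}\le Ce^{-\lambda m}\kappa+C_m\eta<\kappa/4.$$

By (8), some $p''\in\Lambda$ is within $\eta/2$ of $\psi_i(0)$, and $|p''-S^tp|\le C_m\eta$. For small $\eta$, uniform continuity of $E^u$ provides an isometry onto $E^u_{p''}$ within $\kappa/4$ of $I'$. This proves (a). □

Now fix $\theta\in(0,1)$. Choose positive integers $\nu$ and then $q$ so that

$$e^{3dL-\lambda\nu/2}\le\theta^3,\qquad e^{3dL+2L\nu-\lambda q/2}\le\theta^3,\tag{10}$$

and take $r=q+\nu+1$. Let $\chi_m$ be the $m$-fold convolution of $\chi$, which is supported in $(m,2m)$, and define

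$$P_x\varphi=\int\chi(t)\,\varphi\circ S_x^t\,dt,\qquad\mathcal L_x\varphi=P_x^m\varphi=\int\chi_m(t)\,\varphi\circ S_x^t\,dt.$$

For $|x-x_0|\le\eta\rho$, (8) shows that $\mathcal L_x$ acts on the space $C_b^\infty(U)$ of complex smooth functions whose derivatives of each order are bounded.

**Definition II.4.** *Let $H^{\otimes j}$ be the projective tensor power of $H$, whose dual consists of the bounded $j$-linear forms, with $H^{\otimes0}=\mathbb R$. For a leaf $\psi$ and a density $V$ with values in $H^{\otimes j}$, put*

$$\langle\varphi;\psi,V\rangle=\int D^j\varphi(\psi(v))[V(v)]\,dv,\qquad N_{j,l}(\varphi)=\sup_{\psi,\ \|V\|_l\le1}|\langle\varphi;\psi,V\rangle|.$$

*We call $j$ the order of this functional. With $N_j=N_{j,q+j}$ and a number $\epsilon_1>0$, the **strong** and **weak** seminorms are*

$$\|\varphi\|_{\mathcal B}=\sum_{j<\nu}N_j(\varphi)+\epsilon_1N_\nu(\varphi),\qquad|\varphi|_w=\sum_{j<\nu}N_{j,q+j+1}(\varphi).$$

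*The space $\mathcal B$ is the completion of $C_b^\infty(U)$, modulo null elements, for the strong seminorm.*

**Lemma II.3.** *Let $\alpha=\theta^{2m}/4$. For a suitable $\epsilon_1$, the following hold uniformly for $|x-x_0|\le\eta\rho$.*

*(a) $|\mathcal L_x\varphi|_w\le C'|\varphi|_w$ and $\|\mathcal L_x\varphi\|_{\mathcal B}\le\alpha\|\varphi\|_{\mathcal B}+C'|\varphi|_w$.*

*(b) $|(\mathcal L_x-\mathcal L_{x_0})\varphi|_w\le C'|x-x_0|\,\|\varphi\|_{\mathcal B}$.*

*(c) The image under $\mathcal L_x$ of the unit ball of $\mathcal B$ is totally bounded for $|\cdot|_w$.*

*(d) The functionals of order zero separate the points of $\mathcal B$. In particular, $|\cdot|_w$ is a norm on $\mathcal B$.*

*Proof.* Write $S=S_x^t$ with $t\in[m,2m]$. The chain rule gives $D^j(\varphi\circ S)=\sum_{l\le j}(D^l\varphi\circ S)M_{lj}$. Here $M_{lj}(u):H^{\otimes j}\to H_+^{\otimes l}$ has bounded derivatives in $u$, and $M_{jj}=DS^{\otimes j}$. Lemma II.2 with a constant profile yields

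$$\langle\varphi\circ S;\psi,V\rangle=\sum_i\sum_{l\le j}\big\langle\varphi;\ \psi_i,\ \omega_i\,(M_{lj}(\psi)V)\circ\tau_i\big\rangle.\tag{11}$$

(a) The first inequality follows at once from (11). For the second, let $\|V\|_{q+j}\le1$. The terms with $l<j$ are bounded by $C'|\varphi|_w$, because $q+l+1\le q+j$. It remains to treat $l=j$.

Suppose first that $j<\nu$. Mollification at scale $\epsilon$ gives $V=V'+V''$ with

$$\|V'\|_{q+j+1}\le C/\epsilon,\qquad\|V''\|_{q+j}\le2,\qquad\|V''\|_{q+j-1}\le\epsilon.$$

Insert this on the right of (11), where the factors $\omega_i$ keep the supports in $\mathbb D_1$. Differentiate $\omega_i(DS(\psi)^{\otimes j}V'')\circ\tau_i$ at most $q+j$ times. Every resulting term is $O(C_m\epsilon)$, except the one containing $D^{q+j}V''$, which is at most $2e^{2Ljm-\lambda qm/2}$. Fix $\epsilon$ small enough. By (10), $V''$ then contributes at most $C\theta^{3m}N_j(\varphi)$, while $V'$ contributes at most $C'|\varphi|_w$. Averaging over $t$ gives

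$$N_j(\mathcal L_x\varphi)\le C\theta^{3m}N_j(\varphi)+C'|\varphi|_w,\qquad j<\nu.\tag{12}$$

Now let $j=\nu$, and put $\Psi(v,t)=S_x^t\psi(v)$. Decompose $\zeta\in H$ at $p$ as $\zeta=Ia(\zeta)+b(\zeta)G_p+\pi^s\zeta$. Define the operator $Z(v,t)$ by

$$DS_x^t(\psi(v))\zeta=\rho^{-1}\partial_v\Psi\,a(\zeta)+\partial_t\Psi\,b(\zeta)+Z(v,t)\zeta.\tag{13}$$

Let $M=DS^t(p)$. Up to errors $O(C_m\kappa)$ in $C^{r-1}$, the quantities $DS_x^t(\psi)$, $\rho^{-1}\partial_v\Psi$ and $\partial_t\Psi$ equal $M$, $MI$ and $MG_p$. Hence $Z=M\pi^s+O(C_m\kappa)$, and $\|Z(\cdot,t)\|_{r-1}\le e^{-\lambda m/2}$.

Expand $DS^{\otimes\nu}$ by (13) before splitting into the leaves $\psi_i$. By Lemma II.2 and (10), the term $Z^{\otimes\nu}$ contributes at most $C\theta^{3m}N_\nu(\varphi)$. Every other term contains a derivative of $\Psi$. By symmetry of $D^\nu\varphi$, its average over $t$ is a finite sum of integrals

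$$\iint\chi_m(t)\ \partial\{D^{\nu-1}\varphi(\Psi)\}[V_1(v,t)]\,dv\,dt,\qquad\partial\in\{\partial_{v_1},\dots,\partial_{v_d},\partial_t\}.$$

Here $V_1(\cdot,t)$ and $\partial_tV_1(\cdot,t)$ are densities of $C^{q+\nu}$ norm at most $C'$. Integrate by parts, which produces no boundary terms, and then apply Lemma II.2 for each $t$. Each integral is at most $C'N_{\nu-1}(\varphi)$. Thus

$$N_\nu(\mathcal L_x\varphi)\le C\theta^{3m}N_\nu(\varphi)+C'N_{\nu-1}(\varphi)+C'|\varphi|_w.\tag{14}$$

For large $m$ we have $C\theta^{3m}\le\alpha/2$. Take $\epsilon_1=\alpha/(2C')$, with $C'$ from (14). Then (12) and (14) prove (a).

(b) The expression $D^j\partial_x(\varphi\circ S_x^t)$ has an expansion like the one above, with $l\le j+1$. For $j<\nu$ and $\|V\|_{q+j+1}\le1$, each term in the analogue of (11) is at most $C'N_l(\varphi)$. Integrate from $x_0$ to $x$.

(c) By (11), each functional defining $|\mathcal L_x\varphi|_w$ is an average of sums of boundedly many functionals $\langle\varphi;\psi',V'\rangle$ of order $l<\nu$. The leaves $\psi'$ are interior and bounded in $C^r(H_+)$, and the densities $V'$ are bounded in $C^{q+l+1}(H_+^{\otimes l})$. The map $H_+^{\otimes l}\to H^{\otimes l}$ is a norm limit of finite-rank maps. By the Arzelà–Ascoli theorem, the pairs $(\psi',V')$ therefore form a totally bounded subset of $C^{r-1}(H)\times C^{q+l}(H^{\otimes l})$. Their reference pairs $(p,I)$ range over a compact set.

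Suppose that two such pairs, and their reference pairs, are $\epsilon$-close. For small $\epsilon$ both leaves satisfy (7) with the same $(p,I)$, so the segment between them consists of leaves. Differentiating along it gives

$$|\langle\varphi;\psi',V'\rangle-\langle\varphi;\psi'',V''\rangle|\le\epsilon N_l(\varphi)+\|(\psi'-\psi'')\otimes V''\|_{q+l+1}N_{l+1}(\varphi)\le C'\epsilon\|\varphi\|_{\mathcal B}.$$

These functionals are thus totally bounded in $\mathcal B^*$. The same is true of averages of sums of boundedly many of them. So $|\mathcal L_x\,\cdot|_w$ is determined on the unit ball, to any accuracy, by finitely many bounded functionals. This proves (c).

(d) For $\zeta\in H$ and small $s$,

$$\langle\varphi;\psi+s\zeta,V\rangle-\langle\varphi;\psi,V\rangle=\int_0^s\langle\varphi;\psi+s'\zeta,\zeta\otimes V\rangle\,ds'.$$

This identity and the continuity of its integrand pass to $\mathcal B$ by uniform convergence. If all functionals of order $j<\nu$ vanish on $\varphi$, then so do those with densities $\zeta\otimes V$. Finite sums of these densities are dense in $C^{q+j+1}$ among all densities of order $j+1$, as one sees by applying finite-rank projections to the first factor. Induction on $j$ proves (d). □

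We use two published results about operators with the properties in Lemma II.3.

- By Hennion's theorem [20], the spectrum of $\mathcal L_x$ in $|z|>\alpha$ consists of isolated eigenvalues of finite multiplicity.
- By Keller and Liverani [21, Theorem 1 and Corollary 1], the resolvents of $\mathcal L_x$ exist and are uniformly bounded, for $x$ near $x_0$, on any closed subset of $\mathbb C$ that avoids both $\{|z|\le\alpha\}$ and the spectrum of $\mathcal L_{x_0}$. Moreover, the spectral projector for a small circle about one of these eigenvalues of $\mathcal L_{x_0}$ has constant rank for $x$ near $x_0$.

**Lemma II.4.** *There are a neighborhood $\mathcal N$ of $x_0$ and, for each $J$, an admissible polynomial $Q^{J}$ such that $\Phi_J(x,\cdot)=Q^{J}(P_x)g(x,\cdot)$ satisfies*

$$\Big|\int\sigma(v)\big(\Phi_J(x,\psi(v))-f(x)\big)\,dv\Big|\le C'\theta^J\|\sigma\|_q\tag{15}$$

*for all $x\in\mathcal N$, all leaves $\psi$ and all scalar densities $\sigma$. Here the superscript on $Q^J$ is an index.*

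*Proof.* Since $\mathcal L_x1=1$, the number $1$ is an eigenvalue. We first identify its spectral projector $\Pi_x$. For $\varphi\in C_b^\infty(U)$, Assumption 3 and (8) show that the bounded function $t\mapsto\langle\varphi\circ S_x^t;\psi,\sigma\rangle$, $t\ge m$, has Cesàro limit $\mu_x(\varphi)\int\sigma$.

Let $\bar t$ be the mean of $\chi_m$. The renewal density $\sum_{j\ge1}\chi_m^{*j}(t)$ tends to $1/\bar t$ [22, Section XI.3]. Together with the law of large numbers, this shows that $N^{-1}\sum_{j=1}^N\chi_m^{*j}$ differs from the uniform density on $[0,N\bar t]$ by $o(1)$ in $L^1$. The bounded sequence $\langle\mathcal L_x^j\varphi;\psi,\sigma\rangle$ therefore has the same Cesàro limit, and hence the same Abel limit. By the Neumann series and analytic continuation,

$$\lim_{z\downarrow1}\,(z-1)\big\langle(z-\mathcal L_x)^{-1}\varphi;\psi,\sigma\big\rangle=\mu_x(\varphi)\int\sigma.$$

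The limit is the residue at $1$. Lemma II.3(d) now gives $\Pi_x\varphi=\mu_x(\varphi)1$, and by density $\Pi_x$ has rank one.

Choose $\alpha'\in(\alpha,2\alpha)$ so that $\mathcal L_{x_0}$ has no spectrum on $|z|=\alpha'$. Let $z_1,\dots,z_N$ be its eigenvalues outside this circle, other than $1$. They are symmetric under conjugation, so $R(z)=\prod_i(z-z_i)/(1-z_i)$ is real. Choose an integer $M_0\ge\max(1,N,\log_2|R|_1)$ and put $Q(z)=z^{M_0}R(z)$. On $|z|=\alpha'$,

$$|Q(z)|\le(2\alpha')^{M_0}\le\theta^{2mM_0}.$$

The same bound holds on sufficiently small circles about the $z_i$.

For $x$ near $x_0$, the results quoted above show that these circles enclose the whole spectrum of $\mathcal L_x$ except the simple eigenvalue $1$. They also show that the resolvents are uniformly bounded on the circles. Cauchy's formula gives

$$\|Q(\mathcal L_x)^j-\Pi_x\|_{\mathcal B\to\mathcal B}\le C'\theta^{2mM_0j},\qquad j\ge0.$$

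The polynomial $Q^J(z):=\big(Q(z^m)\big)^{\lfloor J/(2mM_0)\rfloor}$ is admissible. Since $\|g(x,\cdot)\|_{\mathcal B}$ is bounded, (15) follows. □

Lemma II.4 concerns an ensemble of states with one design. The algorithm has an ensemble of designs with one state each. The next lemma connects the two.

**Lemma II.5.** *If $\rho$ is small enough, there are $t_1$ and a neighborhood $\mathcal N'$ of $x_0$ such that the following holds for all $t\ge t_1+m$. For $x\in\mathcal N'$ we have $u(x,t)\in U$. For every continuous $F(x,u)$ that vanishes when $x\notin\mathcal N'$,*

$$\Big|\int F(x,u(x,t))\,dx\Big|\le C'e^{3dLt}\sup\Big|\int\sigma(v)F(X(v),\psi(v))\,dv\Big|.\tag{16}$$

*The supremum is over leaves $\psi$, scalar densities with $\|\sigma\|_q\le1$, and profiles with $\|DX\|_{r-1}\le e^{-\lambda(t-t_1)/4}$. The constant is independent of $t$ and $F$.*

*Proof.* We first show that exponentially growing sensitivities align with $E^u$. Let $\lambda_0>0$ be smaller than the upper limit in Assumption 4, and let $p(t)\in\Lambda$ be a point nearest to $u(x_0,t)$. For a unit vector $e\in\mathbb R^n$, put $\zeta(t)=\partial_xu(x_0,t)e$. For fixed $s\ge1$,

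$$\zeta(t+s)=DS^s(u(x_0,t))\zeta(t)+\partial_xS^s(u(x_0,t))e.$$

Let $c_s$ bound both projections of the last term. With projections at $p(t)$, set $A^u=|\pi^u\zeta|$ and $A^{cs}=|\pi^{cs}\zeta|+c_s$. Since $u(x_0,t)-p(t)\to0$, Assumption 2 gives, for large $t$ and uniformly in $e$,

$$A^u(t+s)\ge(C^{-1}e^{\lambda s}-1)A^u(t)-2A^{cs}(t),\qquad A^{cs}(t+s)\le C_1A^{cs}(t)+o(1)A^u(t).$$

Here $C_1\ge1$ is independent of $s$. Fix $s$ so large that $2C_1\le\min(C^{-1}e^{\lambda s}-3,\ e^{\lambda_0s/2})$.

For large $t$, the cone condition $A^{cs}\le\frac\kappa4A^u$ then passes from $t$ to $t+s$. When it fails at $t$, we have $A^{cs}(t+s)\le2C_1A^{cs}(t)$. If it fails at a late time $t$, it must also fail at $t-s,t-2s,\dots$, down to a fixed bounded interval. In that case $|\zeta(t)|\le C'e^{\lambda_0t/2}$.

Choose a large $t_1$ with $s_d(\partial_xu(x_0,t_1))\ge e^{\lambda_0t_1}$, and let $E\subset\mathbb R^n$ be spanned by the first $d$ right singular vectors. Every unit vector in $E$ satisfies the cone condition at $t_1$. Hence $\pi^u\partial_xu$ maps $E$ isomorphically onto $E^u_{p(t_1)}$. Given an isometry $I$ onto this space, define $Y:\mathbb R^d\to E$ by $\pi^u\partial_xu\,Y=I$. For $t_1$ large enough,

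$$|\partial_xu(x_0,t_1)Y-I|\le\kappa/4,\qquad|Y|\le2e^{-\lambda_0t_1}\le\eta/4,\qquad|u(x_0,t_1)-p(t_1)|<\eta/2.$$

None of these choices involves $\rho$. For $x'\in E^\perp$ with $|x'|<\eta\rho/2$, the map $X(v)=x_0+x'+\rho Yv$ is a profile. If $\rho$ is small, $\psi(v)=u(X(v),t_1)$ is a leaf. Let $\mathcal N'$ consist of all these points $X(v)$ with $|v|<1/2$. The first assertion follows from (8).

Fix a density $\sigma_0$ equal to one on $\mathbb D_{1/2}$. Write $t-t_1$ as a sum of $N$ numbers in $[m,2m]$, so that $(t-t_1)/(2m)\le N\le t/m$. For each $x'$, apply Lemma II.2 $N$ times to $\int\sigma_0(v)F(X(v),u(X(v),t))\,dv$. This produces at most $e^{3dLt}$ integrals over leaves. Their densities have $C^q$ norm at most $\|\sigma_0\|_q$, and their profiles have the stated bound. Integration over $x'$ proves (16). □

Fix $K_0$, depending only on $L$ and $\lambda$, such that all $K\ge K_0$ and $J\ge1$ satisfy

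$$\delta e^{2LJ}\le2^{-4J},\qquad e^{-\lambda t_0/4}\le\delta,\qquad h(\delta^{-1}+e^{LT})\le2^{-4J}.\tag{17}$$

This is possible by (4). The exact counterparts of step 2 of Algorithm 1 are

$$a_\xi(t)=\delta^{-n}\int w_\xi(\bar x)\,y(x,t)\,dx,\qquad Pa(t)=\int\chi(s)\,a(t+s)\,ds.$$

**Theorem II.6.** *Let Assumptions 1–4 hold, and fix $K\ge K_0$ and $k\ge1$. For all large $J$ and every cube $x_c+\delta[0,1]^n$ that meets $B$, there is an admissible $Q$ such that*

$$|Q(P)P^ja_\xi(t_0)-f(x_\xi)|\le C'2^{-3kJ}\tag{18}$$

*for all nodes and $0\le j\le J$. Moreover, $f$ is continuous near $B$, and on the cube*

$$\Big|f(x)-\sum_\xi\ell_\xi(\bar x)f(x_\xi)\Big|\le C'2^{-3kJ}.\tag{19}$$

*The constant is independent of the cube.*

*Proof.* Choose $\theta$ so that

$$2^{nK}e^{3dL(K^2+4)}\,\theta\le2^{-3k}.\tag{20}$$

Apply Lemmas II.4 and II.5 at every $x_0\in B$. Finitely many sets $\mathcal N\cap\mathcal N'$ cover $B$, and for large $J$ each cube lies in one of them. Let $Q=Q^J$ and $\Phi_J$ be the corresponding objects.

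The function $\Phi_J(x,u)$ is a combination of the values $g(x,S_x^su)$, with $s=0$ or $1\le s\le2J$, of total weight at most $2^J$. By (6) and (8), $|D_x^k\Phi_J|\le C'2^Je^{2kLJ}$ for $u\in U$. Interpolation at the nodes reproduces Taylor polynomials of degree less than $k$. So, by (17),

$$\Big|\Phi_J(x,u)-\sum_{\xi'}\ell_{\xi'}(\bar x)\Phi_J(x_{\xi'},u)\Big|\le C'2^J(\delta e^{2LJ})^k\le C'2^{-3kJ}.\tag{21}$$

Let $t\in[t_0,t_0+2J]$. The semigroup property gives $Q(P)a_\xi(t)=\delta^{-n}\int w_\xi(\bar x)\Phi_J(x,u(x,t))\,dx$. By (21) and the definition of $w_\xi$,

$$Q(P)a_\xi(t)-f(x_\xi)=\delta^{-n}\sum_{\xi'}\int(w_\xi\ell_{\xi'})(\bar x)\big[\Phi_J(x_{\xi'},u(x,t))-f(x_{\xi'})\big]dx+O(2^{-3kJ}).$$

Apply (16) to each integral. By (17), the profiles that occur satisfy $\|DX\|_{r-1}\le C'\delta$. The densities $\sigma\cdot(w_\xi\ell_{\xi'})((X-x_c)/\delta)$ therefore have bounded $C^q$ norm. Since the design inside the bracket is now fixed, (15) applies. Using (20), we obtain

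$$|Q(P)a_\xi(t)-f(x_\xi)|\le C'\delta^{-n}e^{3dLT}\theta^J+C'2^{-3kJ}\le C'2^{-3kJ}.$$

For $j\le J$, the number $Q(P)P^ja_\xi(t_0)$ is an average of $Q(P)a_\xi(t)$ over such times $t$. This proves (18).

Finally, fix a leaf $\psi$ and a density $\sigma$ of integral one. By (15), the continuous function $x\mapsto\int\sigma\,\Phi_J(x,\psi)\,dv$ is within $C'\theta^J$ of $f$ on $\mathcal N$. This proves continuity, and with (21) it proves (19). □

## III. Dealing with Discretization Error

The runs in Algorithm 1 are short enough that nothing needs to be known about the long-time statistics of the solver. We use only the following property.

5. **Solver.** A run of length $T\ge1$ with dyadic step $h$ costs at most $CTh^{-\gamma}$, for a fixed $\gamma$. After increasing $L$ if necessary, for every $k$ there are a constant $C_k$ and functions $e_j$ independent of $h$ such that
$$\Big|y_h(x,t)-y(x,t)-\sum_{j=1}^{k-1}h^je_j(x,t)\Big|\le C_k(he^{Lt})^k\tag{22}$$
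for $x\in\Omega$ and $t\in h\mathbb N$ with $C_khe^{Lt}\le1$. The number $L$ does not depend on $k$.

We take $K_0$ for this value of $L$. Postprocessing is charged one unit for each real arithmetic operation, comparison, or evaluation of the fixed functions $\chi$ and $w_\xi$.

**Lemma III.1.** *For $K\ge K_0$ and large $J$, we have $|b_j(t_0)-P^ja_\xi(t_0)|\le C'J2^{-4kJ}$ for $0\le j\le2J$.*

*Proof.* Step 1 cancels the terms $h^je_j$ using weights that depend only on $k$. Hence $|\tilde y-y|\le C'(he^{LT})^k$.

The Euler–Maclaurin formula, applied in each variable, shows that the rectangle rule with spacing $\Delta$ integrates a smooth function $F$ supported in a unit cube with error at most $C\Delta^k\|F\|_k$. Apply this in the variable $\bar x$, with $\Delta=h/\delta$. By (6) and (17),

$$|b_0(t)-a_\xi(t)|\le C'(h/\delta+he^{LT})^k\le C'2^{-4kJ},\qquad t_0\le t\le T.$$

The same rule, applied to $s\mapsto\chi(s)P^ja_\xi(t+s)$, has error at most $C'(he^{LT})^k$. Each discrete convolution multiplies earlier errors by at most $1+Ch$, and there are at most $2J$ convolutions. □

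**Theorem III.2 (main theorem).** *Let Assumptions 1–5 hold, and fix $K\ge K_0$. There is a number $c$, depending only on $K$, $n$ and $\gamma$, with the following property. For every $k\ge1$ there is $C'$ such that, for all large $J$, Algorithm 1 satisfies*

$$\sup_B|\hat f-f|\le C'2^{-kJ},\qquad f(\hat x)-\min_Bf\le C'2^{-kJ},\qquad\text{total cost}\le C'2^{cJ}.$$

*Consequently, for every $\beta>0$, the objective and a globally optimal design are obtained to accuracy $\varepsilon$ in value at cost $O(\varepsilon^{-\beta})$, from simulations of length at most $\beta\log(1/\varepsilon)+O(1)$.*

*Proof.* By Theorem II.6 and Lemma III.1, the data at each node have an admissible filter $Q$ with

$$\max_{j\le J}\Big|\sum_iQ_ib_{i+j}(t_0)-f(x_\xi)\Big|\le C'2^{-3kJ}+C'J2^{J-4kJ}\le C'2^{-2kJ}.$$

Lemma II.1 gives $|\hat f(x_\xi)-f(x_\xi)|\le C'2^{-kJ}$. With (19), this proves the first estimate on each closed cell. The second follows from $f(\hat x)-\min f\le2\sup|\hat f-f|+2^{-kJ}$.

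Step 1 costs at most $C'Th^{-n-\gamma}$, and step 2 costs at most $C'JTh^{-n-2}$. Step 3 solves $k^n\delta^{-n}$ linear programs with $O(J)$ variables and constraints. Even enumeration of bases solves each in $2^{O(J)}$ operations, with an absolute constant in the exponent.

In step 4, the degree and the number of variables are fixed. By quantifier elimination [23], a bounded number of operations decides whether such a polynomial takes a value below a given level on a given box. Bisection of the level and of the box therefore costs at most $C'J$ per cell. By (4), the total cost is at most $C'2^{cJ}$, and $k$ enters only through $C'$.

Finally, take $J=\lceil k^{-1}\log_2(C'/\varepsilon)\rceil$. The cost is $O(\varepsilon^{-c/k})$, and $T\le(K^2+4)k^{-1}\log_2(1/\varepsilon)+O(1)$. Choose $k$ large. □

**Remark 2.** *If a target value $f_0$ is achievable, as assumed in [1], then $f(\hat x)\le f_0+\varepsilon$. The algorithm does not need to know $f_0$.*

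**Remark 3.** *The proof tolerates arbitrary errors of size $2^{-4kJ}$ in the outputs $y_h$. Thus $O(\log(1/\varepsilon))$ digits of each measurement suffice.*

## IV. Application to ODEs and Parabolic PDEs

We consider two classes of systems and solvers.

- **(i)** An ODE $u'=G(x,u)$ with $G\in C^\infty$, marched by any consistent Runge–Kutta scheme.
- **(ii)** A PDE $\partial_tu=-Au+N(x,u)$ on a torus. Here $A$ is a positive multiple of $(1-\Delta)^a$ for an integer $a\ge1$. The term $N$ is a polynomial in $u$ and its derivatives of order at most $a$, with smooth coefficients, possibly followed by a bounded Fourier multiplier. We take $H$ to be a Sobolev space of high order, so that $A^{-1/2}N$ is Lipschitz on bounded sets. The scheme is
$$(1+hA)u^{i+1}=\Pi_h\big(u^i+hN(x,u^i)\big),\qquad u^0=\Pi_hu_0(x),$$
where $\Pi_h$ retains wave numbers up to $1/h$.

Class (ii) includes the Navier–Stokes and Kuramoto–Sivashinsky equations. Its cost per unit time is polynomial in $1/h$, provided that $g$ and the Fourier coefficients of the data can be evaluated at polynomial cost. The next lemma is the classical argument of Strang and Gragg [24, 25], with the growth in time made explicit.

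**Lemma IV.1.** *Let Assumption 1 hold. Suppose that $u(x,t)$ is bounded uniformly in $x$ and $t\ge0$, in every Sobolev norm in case (ii). Then (22) holds in both cases.*

*Proof.* On a fixed ball containing the unit neighborhood of the trajectories, one step has Lipschitz constant at most $1+L_0h$. This is immediate in case (i). In case (ii) it follows from

$$|(1+hA)^{-1}(\zeta+h\zeta')|^2\le|\zeta|^2+h|A^{-1/2}\zeta'|^2,$$

which is the Cauchy–Schwarz inequality in each Fourier mode.

Increase $L_0$ so that the linearized equation has propagator $O(e^{L_0t})$ in $H$. In case (ii), parabolic smoothing over the last unit of time gives the same rate $L_0$ in every higher Sobolev norm. Put $L_1=L_0+1$.

Insert $\tilde u=u+\sum_{j=1}^kh^ju_j$, with $u_j(0)=0$, into the scheme without $\Pi_h$, and equate powers of $h$. Each $u_j$ solves the linearized equation with a source. The source is a sum of multilinear expressions, with bounded coefficients, in earlier terms $u_{j_1},\dots,u_{j_l}$ and their derivatives, where $j_1+\dots+j_l\le j$. By induction and Duhamel's formula, $u_j$ and each of its space and time derivatives are $O(e^{jL_1t})$.

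While $he^{L_1t}$ is small, Taylor's theorem shows that $\tilde u$ satisfies the scheme with a defect $O\big(h(he^{L_1t})^{k+1}\big)$ per step. In case (ii), $\tilde u$ is then bounded in every Sobolev norm, so $\Pi_h$ adds an error smaller than any power of $h$. The discrete Gronwall inequality gives

$$|u^i-\tilde u(t)|\le Ce^{L_0t}(he^{L_1t})^{k+1},\qquad t=ih.$$

If $he^{2L_1t}$ is small, this bound also keeps the numerical solution in the chosen ball, by induction on $i$. Expanding $g$ about $u(x,t)$ proves (22) for any $L\ge2L_1$. □

Assumption 4 can be dropped if the user may adjust the initial condition. Given vectors $\zeta_1,\dots,\zeta_{n'}\in H$, replace $u_0(x)$ by $u_0(x)+\sum_ix_i^\circ\zeta_i$. The auxiliary parameters $x^\circ$ do not affect $f$. Run Algorithm 1 on the products of the cells with $[0,\delta]^{n'}$, and read $\hat f$ at $x^\circ=0$. We call this the *seeded* algorithm.

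**Lemma IV.2.** *Let Assumptions 1–3 hold, and suppose that $D_uS_x^t(u_0(x))$ has dense range for $x\in B$ and $t\ge1$. Then finitely many vectors $\zeta_i$ can be chosen, from any given dense subspace, so that the enlarged family satisfies Assumptions 1–4 with $B\times\{0\}$ in place of $B$. If $H$ is finite-dimensional, any basis will do.*

*Proof.* Fix $x_0\in B$ and use leaves with $r=2$. Choose $t_1$ so that $u(x_0,t_1)$ is within $\eta/2$ of some $p\in\Lambda_{x_0}$, and choose an isometry $I$ onto $E^u_p$. By density, there is a linear map $Y$ from $\mathbb R^d$ into the given subspace with $|D_uS_{x_0}^{t_1}Y-I|<\kappa/2$. For small $\rho$ and all $x$ near $x_0$, the map

$$\psi(v)=S_x^{t_1}(u_0(x)+\rho Yv)$$

is a leaf.

Apply Lemma II.2 repeatedly with $t=m$ and constant profile $x$, following the point $v=0$. It shows that $D(S_x^{Nm}\circ\psi)(0)$ expands every vector by at least $\frac\rho2e^{\lambda Nm/2}$. Assumption 4 thus holds at $(x,0)$ whenever the span of the $\zeta_i$ contains the range of $Y$. By compactness of $B$, finitely many maps $Y$ suffice.

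Trajectories with $(x,x^\circ)$ near $(x_0,0)$ lie in $U$ at time $t_1$, so they remain bounded by (8). This gives Assumption 1 on a neighborhood of $B\times\{0\}$. Assumptions 2 and 3 are unchanged. □

**Theorem IV.3.** *The conclusions of Theorem III.2 hold for the seeded algorithm, with $n+n'$ in place of $n$, in each of the following situations.*

*(a) The system is a $C^\infty$ family of ODEs, and $u_0$ and $g$ are $C^\infty$. For each $x\in B$, the point $u_0(x)$ lies in the basin of a topologically transitive uniformly hyperbolic attractor that is neither an equilibrium nor a periodic orbit. The solver is any consistent Runge–Kutta scheme.*

*(b) The system and solver are of class (ii), with polynomial cost per unit time, and the hypotheses of Lemma IV.2 hold. Solutions with smooth initial data remain bounded in every Sobolev norm, locally uniformly in the design and the data.*

*Proof.* In case (a), we first modify $G$ outside a large ball so that the flow is complete. This changes none of the trajectories used. A transitive hyperbolic attractor attracts a neighborhood exponentially and persists under perturbation, with locally uniform constants and locally constant $d$ [26]. Since $B$ is compact and connected, Assumptions 1 and 2 hold for a small enough $\Omega$. Assumption 3 is the Bowen–Ruelle theorem [27], combined with absolute continuity of the stable foliation [26]. The derivative of the flow is invertible, so Lemma IV.2 applies. In case (b), apply Lemma IV.2 with smooth vectors $\zeta_i$.

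In both cases Lemma IV.1 gives Assumption 5 for the enlarged family. Every cube used by the seeded algorithm meets $B\times\{0\}$, so Theorem II.6 applies to it. The proofs of Lemma III.1 and Theorem III.2 are then unchanged. □

## V. Conclusion

For smooth systems with uniformly hyperbolic ergodic attractors, the model (3) does not limit what can be learned from the measurements (2). Under Assumptions 1–5, those measurements yield the global optimum of an infinite time average at a cost that grows more slowly than any prescribed power of $1/\varepsilon$. For ODEs with adjustable initial conditions, smoothness and a transitive hyperbolic attractor are enough, even with forward Euler. The gain comes from the dependence between the sampling errors at nearby designs, which a noise model discards.

The result has several limitations. The constants and the level $J$ at which the estimates begin to hold are not explicit, and they may be very large. The threshold $K_0$ depends on the system, and the grids grow exponentially with the number of parameters. No numerical experiments are reported, and no advantage over α-DOGSX is claimed at engineering tolerances. For PDEs, hyperbolicity and ergodicity are hypotheses that we have not verified for any turbulent flow.

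The Lorenz attractor used as a test in [1] contains an equilibrium and violates Assumption 2. Whether the measurements (2) allow cost exponent zero on a general class of such singular attractors is not settled here.
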